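\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Es}{\mathbb E_\star}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ps}{\mathbb P_\star}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\VV}{\mathbb V}
\newcommand{\ths}{{\theta^\star}}
\newcommand{\phs}{{\phi^\star}}
\newcommand{\xis}{{\xi^\star}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Asymptotic Normality of\\ Importance Weighted Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the likelihood of a latent variable model cannot be computed, Importance Weighted Variational Inference estimates the model parameter by maximizing a lower bound built from $k$ importance samples. Cherief-Abdellatif, Douc, Doucet and Marival gave conditions for the resulting estimator to be consistent and asymptotically normal as $k$ grows with the number $n$ of observations. We give a short and elementary proof of their asymptotic normality theorem under the same assumptions. It rests on one moment bound for a ratio, which follows from the Chebyshev and H\"older inequalities, and on one inequality for positive semidefinite matrices. The argument also controls a term left untreated in the original proof. When one moment exponent is raised, it shows that $k/\sqrt n\to\infty$ suffices. Short proofs of their two consistency theorems are included.
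\end{abstract}

\section{Introduction}

Let $p_\theta(x,z)$ be the joint density of an observation $x$ and a hidden variable $z$. In many models the likelihood $p_\theta(x)=\int p_\theta(x,z)\,dz$ is intractable, and one maximizes a lower bound on its logarithm instead. We are concerned with the bound of \citet{burda}, which defines Importance Weighted Variational Inference (IWVI).

\subsection{Importance Weighted Variational Inference}

IWVI averages $k$ independent importance weights $p_\theta(x,z)/q_\phi(z|x)$, where $z\sim q_\phi(\cdot|x)$. It then maximizes the expected logarithm of this average over both $\theta$ and $\phi$. The gap between this objective and the log-likelihood is nonincreasing in $k$ \citep{burda}. Under moment conditions, its leading term is the relative variance of the weight divided by $2k$ \citep{maddison,nowozin,domke}.

The large sample theory of the maximizer is due to \citet{cddm}, abbreviated CDDM below. Their Theorems 1 and 2 give the consistency of the two parameters, and their Theorem 3 gives the asymptotic normality of the model parameter. Their proofs go through seven lemmas and two propositions, and we know of no others.

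\subsection{Simulated likelihood and ratio estimators}

The maximum simulated likelihood estimator uses one realization of the importance samples instead of an expectation over them. With independent draws for each observation, it is efficient under regularity conditions when $k/\sqrt n\to\infty$ \citep{lee}. For IWVI, CDDM require $k/n^{\delta/2}\to\infty$, where $\delta\in(1,2)$ depends on the available moments.

The exponent $\delta$ comes from bounding ratios of sample means, which appear in the derivatives of the objective. Moment bounds for such ratios were obtained by \citet{doukhan} and \citet{agapiou}. Under an inverse moment condition, \citet{daudel} and \citet{deligiannidis} identify the term of order $1/k$ in the bias. These rates are therefore known. What we need is a bound whose constants can be integrated over the observation under the assumptions of CDDM.

\subsection{Outline and contributions}

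We keep the numbering of assumptions and theorems used by CDDM.
\begin{itemize}
\item Section 2 states the two consistency theorems. Each is reduced in a few lines to the classical argument of \citet{wald}.
\item Section 3 states the main theorem, on asymptotic normality. We prove it by showing that the IWVI estimator nearly solves the ordinary likelihood equation. No limit theorem for the pair $(\theta,\phi)$ is needed, and the Marcinkiewicz--Zygmund inequality is replaced by the formula for the variance of a sample mean.
\end{itemize}
The appendices contain complete proofs and use no result of CDDM. The proof of the main theorem, in Appendix \ref{app:C}, can be read on its own together with the calculus fact in Lemma \ref{lem:diff}.

Several of its ingredients are borrowed. Viewing a ratio as a convex combination follows \citet{doukhan}. That step and the bias identity in the proof of Proposition \ref{prop} are also used by CDDM. Separating the event of a small denominator is standard \citep[see][]{agapiou}, and applying Chebyshev's inequality to independent blocks is the median-of-means device \citep{nemirovsky}. The matrix inequality is the linear case of the cocoercivity of gradients of convex functions \citep{baillon}.

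\subsection{Notations and background}

The observations $x_1,x_2,\ldots$ are i.i.d.\ under $\Ps$, with expectation $\Es$, and the model may be misspecified. We write $\Pn F=n^{-1}\sum_{i\le n}F(x_i)$ and $L_n(\theta)=\Pn\log p_\theta$. The parameter $\xi=(\theta,\phi)$ ranges over a product $\Xi=\Theta\times\Phi$ of compact subsets of Euclidean spaces. The symbol $|\cdot|$ is the Euclidean norm, for matrices as well as vectors.

For a fixed observation $x$, we use $\E$ and $\norm{\cdot}_s$ for the expectation and the $L^s$ norm over the importance samples. A bar denotes the average over $k$ independent samples. Set
\[
r_\xi=\frac{p_\theta(z|x)}{q_\phi(z|x)},\quad z\sim q_\phi(\cdot|x),
\qquad\qquad d_k(\xi,x)=-\E\log\bar r_\xi .
\]
As in CDDM, the likelihood estimate is positive and unbiased, so $r_\xi>0$ and $\E r_\xi=1$. The IWVI estimator $\tilde\xi_n^k=(\tilde\theta_n^k,\tilde\phi_n^k)$ is a maximizer over $\Xi$ of
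\begin{equation}\label{eq:obj}
L_n(\theta)-\Pn d_k(\xi,\cdot).
\end{equation}
It is understood that the maximum is finite and attained, and that the estimator and the suprema below are measurable. Finally, the function $\psi(u)=u-1-\log u$ is convex and nonnegative, and
\begin{equation}\label{eq:psi}
d_k(\xi,x)=\E\psi(\bar r_\xi)\ge0 .
\end{equation}

\section{Consistency}

In this section $n$ and $k$ tend to infinity with no constraint on their relative size.

\subsection{Consistency of the model parameter}

We use the following assumptions.
\begin{itemize}
\item[(A1)] The function $\theta\mapsto\Es\log p_\theta(x)$ has a unique maximizer $\ths$ in $\Theta$.
\item[(A2)] $\Es\E\log^+(1/r_\xi)<\infty$ for every $\xi\in\Xi$.
\item[(A3)] The map $\theta\mapsto p_\theta(x)$ is $\Ps$-a.s.\ upper semicontinuous, and $\Es\sup_\Theta\log^+p_\theta(x)<\infty$.
\end{itemize}
Assumptions (A1) and (A3) are Wald's conditions for maximum likelihood. Assumption (A2) makes the gap integrable when $k=1$.

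\begin{theorem}\label{thm:1}
Under \textup{(A1)--(A3)}, $\tilde\theta_n^k\to\ths$ $\Ps$-a.s.\ as $n\wedge k\to\infty$.
\end{theorem}

The proof, in Appendix \ref{app:A}, shows that $\tilde\theta_n^k$ achieves the log-likelihood of $\ths$ in the limit.

\subsection{Consistency of the variational parameter}

Define $\VV_\xi(x)=\E(r_\xi-1)^2$ and $H(x)=\sup_\Xi\norm{r_\xi}_4^3\,(1+\norm{\log r_\xi}_4)$.
\begin{itemize}
\item[(A4)] $\Es H(x)<\infty$.
\item[(A5)] The function $\phi\mapsto\Es\VV_{(\ths,\phi)}(x)$ has a unique minimizer $\phs$ in $\Phi$, and $\xi\mapsto\VV_\xi(x)$ is $\Ps$-a.s.\ continuous.
\end{itemize}

\begin{theorem}\label{thm:2}
Under \textup{(A1)--(A5)}, $\tilde\phi_n^k\to\phs$ $\Ps$-a.s.\ as $n\wedge k\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:B}. Like that of CDDM, it expands the gap to second order. Using a cubic remainder lets one application of H\"older's inequality bound the error.

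\section{Asymptotic normality}

We now take $k=k_n$ and turn to the main theorem.

\subsection{Reparameterization}

\begin{itemize}
\item[(A6)] There are a density $\nu$, free of $\xi$, and measurable maps $g_\phi$ such that $g_\phi(x,\epsilon)\sim q_\phi(\cdot|x)$ when $\epsilon\sim\nu$.
\end{itemize}
Let $U_\xi$ be the ratio $r_\xi$ evaluated at $z=g_\phi(x,\epsilon)$. This is the quantity written $f_\xi(\epsilon|x)/\nu(\epsilon)$ by CDDM. Then $d_k(\xi,x)=-\E\log\bar U_\xi$, and the underlying law no longer depends on $\xi$.

\subsection{Efficiency of $\tilde\theta_n^k$}

For $\alpha>2$ and $\delta=\alpha/(\alpha-1)$, define the following functions of $x$, where $j\in\{0,1\}$ and derivatives are taken in $\xi$:
\begin{align*}
M_{j,\xi}&=(1+\norm{U_\xi}_{2\delta}^2)\,\norm{\nabla^{j+1}U_\xi/U_\xi}_\alpha,
& N_{j,\xi}&=(1+\norm{U_\xi}_{2\delta})\,\norm{\nabla^{j+1}U_\xi}_2,\\
M_{2,\xi}&=\norm{U_\xi-1}_{\frac{\alpha}{\alpha-2}\vee2}\,\norm{\nabla U_\xi/U_\xi}_\alpha,
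& N_{2,\xi}&=\norm{\nabla U_\xi}_2 .
\end{align*}
\begin{itemize}
\item[(A7)] As $n\wedge k\to\infty$, $\tilde\xi_n^k$ converges in probability to an interior point $\xis=(\ths,\phs)$ of $\Xi$.
\item[(A8)] The map $\theta\mapsto p_\theta(x)$ is twice differentiable, and $\Es\sup_\Theta|\nabla^2\log p_\theta(x)|<\infty$.
\item[(A9)] The map $\xi\mapsto U_\xi$ is twice differentiable for every $(x,\epsilon)$, and for some $\alpha>2$:
\begin{itemize}
\item[(i)] $k_n/n^{\delta/2}\to\infty$;
\item[(ii)] $\Es(M_{0,\xis}+N_{0,\xis})<\infty$;
\item[(iii)] $\Es\sup_\Xi(M_{1,\xi}+N_{1,\xi})<\infty$;
\item[(iv)] $\Es\sup_\Xi(M_{2,\xi}+N_{2,\xi})^2<\infty$.
\end{itemize}
\end{itemize}
Let $J_1=\Es[\nabla\log p_\ths(x)\,\nabla\log p_\ths(x)^T]$ and $J_2=\Es\nabla^2\log p_\ths(x)$. For the limit law to be defined, $J_1$ must be finite and $J_2$ invertible, and we assume this. CDDM also ask that $J_1$ be invertible, which we do not need.

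\begin{theorem}\label{thm:3}
Under \textup{(A6)--(A9)},
\[
\sqrt n\,(\tilde\theta_n^{k_n}-\ths)=-J_2^{-1}\sqrt n\,\nabla L_n(\ths)+o_P(1)
\ \rightsquigarrow\ \mathcal N(0,J_2^{-1}J_1J_2^{-1}).
\]
If \textup{(A9)(iv)} holds with the exponent $\frac{\alpha}{\alpha-2}\vee2$ in $M_{2,\xi}$ raised to $\frac{2\alpha}{\alpha-2}$, then \textup{(A9)(i)} can be weakened to $k_n/\sqrt n\to\infty$.
\end{theorem}

The first assertion contains Theorem 3 of CDDM, with the assumptions as they state them. The exponent in the second assertion is the one produced by their own Lemma 7(ii) when it is used to bound the Hessian. With that exponent, IWVI needs no more samples than simulated likelihood with independent draws, for any $\alpha>2$.

The term mentioned in the abstract arises as follows. CDDM show that the normalized Hessian converges to the singular matrix $\mathrm{diag}(J_2,0)$, and conclude by Slutsky's lemma. However, the off-diagonal block, which is $o_P(1)$, multiplies $\sqrt n(\tilde\phi_n^{k_n}-\phs)$, for which no bound is given. Such a product can matter. For example, with $a=n^{-1/6}$, consider $-\theta^2/2+a\theta\phi-a\phi^4/4$ on $[-1,1]^2$. Its gradient vanishes at the origin, its Hessian tends uniformly to $\mathrm{diag}(-1,0)$, and its maximizers $\pm(a^{3/2},a^{1/2})$ tend to the origin. Yet $\sqrt n\,a^{3/2}\to\infty$. Inequality \eqref{eq:key} below rules out this behavior for IWVI without any rate for $\tilde\phi_n^{k_n}$.

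\appendix

\section{Proof of Theorem \ref{thm:1}}\label{app:A}

Fix any $\phi$, and write $r$ and $d_k$ for the ratio and the gap at $(\ths,\phi)$. By (A2), $\Es d_1<\infty$. Take $x$ with $d_1(x)<\infty$. The variables $\overline{\psi(r)}-\psi(\bar r)$ are nonnegative by convexity and have mean $d_1-d_k$. By the strong law they tend a.s.\ to $d_1$. Hence $d_k\le d_1$, and $d_k\to0$ by Fatou's lemma. The strong law and dominated convergence now give, $\Ps$-a.s.,
\[
\limsup_{n\wedge k\to\infty}\Pn d_k\le\inf_j\Es\sup_{k\ge j}d_k=0 .
\]
By \eqref{eq:obj} and \eqref{eq:psi},
\[
L_n(\tilde\theta_n^k)\ge L_n(\ths)-\Pn d_k\longrightarrow c:=\Es\log p_\ths(x).
\]
For $\eta>0$, let $K=\{\theta\in\Theta:|\theta-\ths|\ge\eta\}$. By (A1), (A3) and Lemma \ref{lem:wald}, $\limsup_n\sup_KL_n<c$ a.s. Thus $\tilde\theta_n^k\notin K$ once $n\wedge k$ is large. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:B}

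Let $\log^-u=\max(-\log u,0)$. For every $u>0$,
\[
|\psi(u)-(u-1)^2/2|\le8|u-1|^3(1+\log^-u).
\]
For $u\ge1/2$ this follows from Taylor's formula, as $|\psi'''|\le16$ there. For $u<1/2$ it follows from $0\le\psi(u)\le\log^-u$ and $8|u-1|^3\ge1$.

Put $u=\bar r_\xi$ and apply H\"older's inequality. Expanding the fourth power gives $\E(\bar r_\xi-1)^4\le3k^{-2}\E(r_\xi-1)^4$, and the convexity of $\log^-$ gives $\norm{\log^-\bar r_\xi}_4\le\norm{\log r_\xi}_4$. Hence, for an absolute constant $C$ and all $\xi$,
\begin{equation}\label{eq:gap}
|2k\,d_k(\xi,x)-\VV_\xi(x)|\le16k\,\norm{\bar r_\xi-1}_4^3\,(1+\norm{\log^-\bar r_\xi}_4)\le Ck^{-1/2}H(x).
\end{equation}

Set $F_\xi=\VV_{(\theta,\phs)}-\VV_{(\theta,\phi)}$. It is continuous in $\xi$, and $|F_\xi|\le H$ because $\norm{r_\xi}_4\ge1$. Since $\tilde\phi_n^k$ minimizes $\phi\mapsto\Pn d_k((\tilde\theta_n^k,\phi),\cdot)$, \eqref{eq:gap} and (A4) yield
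\[
\Pn F_{\tilde\xi_n^k}\ge-2Ck^{-1/2}\,\Pn H\longrightarrow0\qquad\Ps\text{-a.s.}
\]
For $\eta>0$, (A5) gives $\Es F_\xi<0$ on $K=\{\ths\}\times\{\phi\in\Phi:|\phi-\phs|\ge\eta\}$. By Lemma \ref{lem:wald}, $\tilde\xi_n^k$ eventually stays outside a fixed neighborhood of $K$. As $\tilde\theta_n^k\to\ths$ by Theorem \ref{thm:1}, eventually $|\tilde\phi_n^k-\phs|<\eta$. \qed

\section{Proof of Theorem \ref{thm:3}}\label{app:C}

We need one bound on ratios, which is proved at the end of this appendix.

\begin{proposition}\label{prop}
Let $\alpha>2$, $\delta=\alpha/(\alpha-1)$ and $k\ge m:=\lceil2\alpha/(\alpha-2)\rceil$. Consider $k$ independent copies of a pair $(U,V)$, where $U>0$ has mean $1$ and $V$ is a centered random vector. Put $\sigma=\norm{U-1}_2$ and $R=\bar V/\bar U$. Then
\begin{align}
\norm R_2&\le8m\,k^{1/\alpha-1/2}\bigl(\norm V_2+\sigma\norm{V/U}_\alpha\bigr),\label{eq:r1}\\
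\norm R_2&\le8m\,k^{-1/2}\bigl(\norm V_2+\sigma^{1+2/\alpha}\norm{V/U}_\alpha\bigr),\label{eq:r2}\\
|\E R|&\le8m\,k^{-1}\bigl(\norm U_{2\delta}\norm V_2+\norm U_{2\delta}^2\norm{V/U}_\alpha\bigr).\label{eq:r3}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Write $k=k_n$, $\Delta=\tilde\xi_n^k-\xis$, $h=\tilde\theta_n^k-\ths$ and $S=\nabla L_n(\tilde\theta_n^k)$. By (A7), we may assume that $\tilde\xi_n^k$ lies in an open ball in $\Xi$ with center $\xis$ and radius at most $1$. We may also assume $k\ge m$.

\smallskip
\emph{Step 1: the first-order condition.} Put $W_\xi=\overline{\nabla U_\xi}/\bar U_\xi$ and $Z_\xi=\overline{\nabla^2U_\xi}/\bar U_\xi$, so that
\[
\nabla\log\bar U_\xi=W_\xi,\qquad\nabla W_\xi=Z_\xi-W_\xi W_\xi^T .
\]
For almost every $x$, (A9) bounds $\nabla U_\xi$ and $\nabla^2U_\xi$ in $L^2$, uniformly in $\xi$. Differentiating $\E U_\xi=1$ twice (Lemma \ref{lem:diff}) shows that both are centered on the ball. So Proposition \ref{prop} applies to $W_\xi$ and $Z_\xi$, and by \eqref{eq:r1} these too are uniformly bounded in $L^2$.

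By Lemma \ref{lem:diff} again, the first-order condition for \eqref{eq:obj} is $(S,0)+\Pn\E W_\xi=0$ at $\xi=\tilde\xi_n^k$, and we may integrate $\E\nabla W_\xi$ along $\xi_t=\xis+t\Delta$. The condition becomes
\begin{equation}\label{eq:foc}
Q\Delta=(S,0)+e,
\end{equation}
where
\[
Q=\int_0^1\Pn\E[W_{\xi_t}W_{\xi_t}^T]\,dt,\qquad
e=\Pn\E W_\xis+\int_0^1(\Pn\E Z_{\xi_t})\,\Delta\,dt .
\]
Let $\tau$ be the trace of $Q$. By \eqref{eq:r1}, \eqref{eq:r3} and (A9),
\begin{align*}
\tau&\le(8m)^2k^{2/\alpha-1}\,\Pn\sup_\Xi(M_{2,\xi}+N_{2,\xi})^2=O_P(k^{2/\alpha-1}),\\
|e|&\le8mk^{-1}\,\Pn\Bigl[M_{0,\xis}+N_{0,\xis}+\sup_\Xi(M_{1,\xi}+N_{1,\xi})\Bigr]=O_P(k^{-1}).
\end{align*}

\smallskip
\emph{Step 2: eliminating the variational parameter.} The matrix $Q$ is positive semidefinite, with eigenvalues at most $\tau$. Using \eqref{eq:foc} and $|\Delta|\le1$,
\begin{equation}\label{eq:key}
|Q\Delta|^2\le\tau\,\Delta^TQ\Delta=\tau\,(h^TS+\Delta^Te)\le\tau|h||S|+\tau|e| .
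\end{equation}
Now $|S|^2\le2|Q\Delta|^2+2|e|^2$ and $2\tau|h||S|\le|S|^2/2+2\tau^2|h|^2$. Therefore
\[
|S|^2\le4\bigl(\tau^2|h|^2+\tau|e|+|e|^2\bigr).
\]
Here $\tau=o_P(1)$, and $\tau|e|+|e|^2=O_P(k^{-2/\delta})=o_P(1/n)$ by (A9)(i). Hence
\begin{equation}\label{eq:score}
S=o_P(|h|+n^{-1/2}).
\end{equation}
For the second assertion of the theorem, bound $\tau$ by \eqref{eq:r2} instead of \eqref{eq:r1}. H\"older's inequality gives $\sigma^{1+2/\alpha}\le\norm{U-1}_1^{2/\alpha}\norm{U-1}_{2\alpha/(\alpha-2)}$, and $\norm{U-1}_1\le2$. Thus $\tau=O_P(1/k)$, and \eqref{eq:score} holds as soon as $k/\sqrt n\to\infty$.

\smallskip
\emph{Step 3: the usual likelihood argument.} Let
\[
\omega_\rho(x)=\sup_{0<|u|\le\rho}|u|^{-1}\bigl|\nabla\log p_{\ths+u}(x)-\nabla\log p_\ths(x)-\nabla^2\log p_\ths(x)u\bigr| .
\]
It tends to $0$ with $\rho$ and is at most $2\sup_\Theta|\nabla^2\log p_\theta(x)|$, so $\Es\omega_\rho\to0$ by (A8). Since $h=o_P(1)$ and $\nabla^2L_n(\ths)\to J_2$, we get $S=\nabla L_n(\ths)+J_2h+o_P(|h|)$. Together with \eqref{eq:score}, this gives
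\[
J_2h=-\nabla L_n(\ths)+o_P(|h|+n^{-1/2}).
\]
In particular $\nabla L_n(\ths)=o_P(1)$, so $\Es\nabla\log p_\ths(x)=0$ by the law of large numbers. The central limit theorem then gives $\sqrt n\,\nabla L_n(\ths)\rightsquigarrow\mathcal N(0,J_1)$. As $J_2$ is invertible, the last display yields first $h=O_P(n^{-1/2})$ and then the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $A=\{\bar U<1/(4m)\}$. Choose $m$ disjoint blocks of $\lfloor k/m\rfloor\ge k/(2m)$ indices. Since $U>0$, on $A$ the average of $U$ over every block is less than $1/2$. By independence and Chebyshev's inequality, $\PP(A)\le(8m\sigma^2/k)^m$.

Outside $A$ we have $|R|\le4m|\bar V|$. Also, $R$ is a convex combination of the $V_\ell/U_\ell$, so $|R|^\alpha\le\sum_\ell|V_\ell/U_\ell|^\alpha$. As $1/\alpha+1/m\le1/2$, H\"older's inequality gives
\[
\norm R_2\le4m\norm{\bar V}_2+\norm R_\alpha\,\PP(A)^{1/m}
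\le8m\Bigl(k^{-1/2}\norm V_2+k^{1/\alpha}\norm{V/U}_\alpha\min(1,\sigma^2/k)\Bigr).
\]
We have $\min(1,s)\le s^t$ for $0<t\le1$. Taking $t=1/2$ gives \eqref{eq:r1}, and taking $t=1/2+1/\alpha$ gives \eqref{eq:r2}.

Finally, $\E[\bar UR]=\E V=0$, so
\[
|\E R|=|\E[(1-\bar U)R]|\le\sigma k^{-1/2}\norm R_2 .
\]
Insert \eqref{eq:r2}. Then \eqref{eq:r3} follows from $\sigma\le\norm U_2\le\norm U_{2\delta}$ and
$\norm U_2^{1+1/\alpha}\le\norm U_1^{1/\alpha}\norm U_{2\delta}=\norm U_{2\delta}$.
The latter is H\"older's inequality, because $\frac12(1+\frac1\alpha)=\frac1\alpha+\frac1{2\delta}$.
\end{proof}

\section{Technical results}

Both lemmas are classical. The first is the covering argument of \citet{wald} and is used only for Theorems \ref{thm:1} and \ref{thm:2}.

\begin{lemma}\label{lem:wald}
Let $t\mapsto F_t(x)$ be $\Ps$-a.s.\ upper semicontinuous on a metric space, with $\Es\sup_tF_t^+<\infty$. If $\Es F_t<c$ for all $t$ in a compact set $K$, then $K$ has a neighborhood $O$ such that $\limsup_n\sup_{t\in O}\Pn F_t<c$ $\Ps$-a.s.
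\end{lemma}

\begin{proof}
By monotone convergence, each point of $K$ is the center of an open ball $B$ with $\Es\sup_{t\in B}F_t<c$. Let $O$ be a finite union of such balls covering $K$, and apply the strong law to each $\sup_{t\in B}F_t$.
\end{proof}

The second lemma justifies differentiation under the expectation. In Appendix \ref{app:C} it is applied along coordinate lines and along the line through $\xis$ and $\tilde\xi_n^k$.

\begin{lemma}\label{lem:diff}
Let $t\mapsto Y_t$ be a random function, differentiable everywhere on an open interval, with $Y_t$ integrable for some $t$. If $\sup_t\norm{Y_t'}_1<\infty$, then every $Y_t$ is integrable and $\E Y_b-\E Y_a=\int_a^b\E Y_t'\,dt$. If $\sup_t\norm{Y_t'}_2<\infty$, then also $(\E Y_t)'=\E Y_t'$ for every $t$.
\end{lemma}

\begin{proof}
By Tonelli's theorem, $Y'$ is a.s.\ integrable on $[a,b]$. An everywhere differentiable function with integrable derivative satisfies $Y_b-Y_a=\int_a^bY_t'\,dt$ \citep[Theorem 7.21]{rudin}. Fubini's theorem gives the first claim. In the second case, the same formula bounds the difference quotients in $L^2$. They are then uniformly integrable, so their expectations converge to $\E Y_t'$.
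\end{proof}

\end{document}
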